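\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}

\newtheorem{ntn}{Notation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\spr}{\operatorname{sp}}

\begin{document}

\title{Scenario reduction for recoverable robustness\\ with mixed-integer linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the location-based model of recoverable robustness of Carrizosa, Goerigk and
Sch\"obel, the recovery radius of a solution is its largest distance to the
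feasible set of a scenario. For convex problems in $n$ continuous variables,
$n+1$ scenarios determine the optimal radius.

We study what remains of this reduction if $p$ of the $n\ge2$ variables are
integer, before and after the recovery, and each of finitely many scenarios is a
system of linear equations. We construct $n+1+p(n-1)$ hyperplanes whose optimal
radius is arbitrarily large, but drops to a constant depending only on $n$ when
any one of them is left out. This number is best possible: the optimal radius of
every instance is bounded by a function of $n$ and of the largest radius of
$n+1+p(n-1)$ of its scenarios. For pure integer problems the threshold is thus
exactly $n^2+1$.

We also determine how fast the bound must grow. Fix $p\ge1$ and
$h\ge 2n+2p(n-1)$. If any $h$ scenarios have radius at most $r$, then the
worst-case radius of all scenarios is $\exp(r^{\Theta(pn/h)})$ as $r\to\infty$.
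If inequalities are allowed, no number of scenarios gives any bound, even in
$\Z^2$.
\end{abstract}

\section{Introduction}

Recoverable robustness \cite{LLMS09} asks for a solution that can be repaired at
low cost once the scenario is known. Carrizosa, Goerigk and Sch\"obel
\cite{CGS16} measure this cost by a metric. Minimizing it in the worst case then
becomes a center location problem in which the existing facilities are the
feasible sets of the scenarios.

One benefit of this view is that most scenarios can be discarded. For convex
problems over $\R^n$ with finitely many scenarios, some $n+1$ of them have the
same optimal recovery radius as the whole uncertainty set
\cite[Theorem~2]{CGS16}. The model of \cite{CGS16} also admits integer
variables, which are common in its applications, but the reduction is not proved
for them. It is natural to expect that it carries over, with Helly's theorem
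replaced by its integer version. We show that it does not, already for the
hyperplane scenarios of \cite[Section~4.2.3]{CGS16}, and we find the statement
that takes its place.

\smallskip

\textit{Our contributions.}
We consider finitely many scenarios, each a solvable system of linear equations
over $\Z^p\times\R^{n-p}$, where $n\ge2$. Suppose that any $h$ of them can be
served with radius $r$. We prove that this bounds the radius of all scenarios,
for every $r$ and independently of the data, if and only if
\[ h\ \ge\ n+1+p(n-1). \]
Each integer variable hence costs exactly $n-1$ additional scenarios. The lower
bound needs only one equation per scenario. For $p\ge1$ we further show that no
fixed $h$ yields a bound that is polynomial in $r$. For fixed $n$, the number of
scenarios needed for a polynomial bound is $\Theta(\log r/\log\log r)$.

\smallskip

\textit{Overview.}
Section~\ref{sec-model} introduces the model, relates it to known Helly-type
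theorems and explains why we concentrate on equations. The lower bound on the
number of scenarios is constructed in Section~\ref{sec-lower}, and the matching
upper bound is proved in Section~\ref{sec-upper}. Section~\ref{sec-growth} treats
the growth of the radius. Section~\ref{sec-conclusion} collects the results and
lists open questions.

\section{Recoverable robustness with integer variables}
\label{sec-model}

\subsection{Model formulation}

Let $n\ge2$, $0\le p\le n$ and $\X=\Z^p\times\R^{n-p}$. We consider the uncertain
problem
\[
\mbox{P($\xi$)}\hspace{1cm}\min\{\,const:\ A(\xi)y=b(\xi),\ y\in\X\,\},
\qquad \xi\in\cU,
\]
with a finite uncertainty set $\cU$. The data are real and the number of
equations is arbitrary. We assume that the feasible sets
\[ \G(\xi)=\{y\in\X: A(\xi)y=b(\xi)\} \]
are not empty, and call such a family an \emph{instance}. If every scenario
consists of a single nontrivial equation, we speak of a \emph{hyperplane
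instance}. As the objective is constant, the biobjective model of \cite{CGS16}
reduces to the minimization of the recovery costs.

Throughout, $\|\cdot\|$ is the largest absolute value of an entry of a vector or
matrix, and $d(x,y)=\|x-y\|$. Any other norm changes all radii by at most a
constant factor. The sets $\G(\xi)$ are closed, so distances to them are
attained.

\begin{ntn}
The \emph{(optimal recovery) radius} of a nonempty set $\cU'\subseteq\cU$ is
\[ r^*(\cU')=\inf_{x\in\X}\ \max_{\xi\in\cU'}\ d(x,\G(\xi)). \]
For an integer $h\ge1$ and for $r\ge1$, let $\Phi_h(r)$ be the supremum of
$r^*(\cU)$ over all instances in which any at most $h$ scenarios have radius at
most $r$. We abbreviate
\[ \rho=p(n-1)\qquad\mbox{and}\qquad N=n+\rho. \]
\end{ntn}

The function $\Phi_h$ describes the best guarantee available when $\cU$ is
replaced by its most demanding subset of $h$ scenarios. An exact reduction
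corresponds to $\Phi_h(r)=r$. If $\Phi_h(r)=\infty$ for some $r$, no guarantee is
possible.

An \emph{integer affine combination} of points $y_i$ is a finite sum
$\sum_i\lambda_iy_i$ with $\lambda_i\in\Z$ and $\sum_i\lambda_i=1$. We call
$\sum_i|\lambda_i|$ its \emph{weight}. The sets $\G(\xi)$ are closed under such
combinations. Unless stated otherwise, constants, including those in $O(\cdot)$,
depend only on $n$.

\subsection{Relation to Helly-type theorems}

The integer version of Helly's theorem is due to Doignon, Bell and Scarf
\cite{Doi73,Bel77,Sca77}. Its mixed-integer form \cite{Hof79,AW12} says that
finitely many convex sets have a common point in $\X$ if any $2^p(n-p+1)$ of them
do. See \cite{DLOR15} for other ground sets. This settles the case in which only
$x$ has to lie in $\X$, since a neighborhood of a convex set is convex. In our
model the recovered solution lies in $\X$ as well, and the neighborhoods of
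$\G(\xi)$ are in general not intersections of $\X$ with convex sets.

For equations, integrality plays no role at radius zero. Choose at most $n$
scenarios whose matrices have the same common kernel as all $A(\xi)$. The real
solutions of these scenarios either all solve a further scenario, or none of them
does. Hence a strictly robust solution exists if one exists for any $n+1$
scenarios, whatever $p$ is. The additional $p(n-1)$ scenarios in our results are
caused by the recovery.

The closest approximate result that we know is the theorem of Gao, Langberg and
Schulman \cite{GLS08}: for convex sets of dimension at most $\Delta$ in Euclidean
space, some $\Delta+2$ of them determine the radius up to a factor of two.
Statements in which subfamilies are close to a common point only up to a
controlled loss also occur in geometric group theory under the name \emph{coarse
Helly property}, see \cite{HHP23}. Exact intersections of cosets were studied by
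Domokos and Szab\'o \cite{DS11}, and their work is related to
Section~\ref{sec-upper}. In robust optimization, data-dependent guarantees for
scenario reduction under objective uncertainty are given in \cite{GK23}. We are
not aware of earlier upper or lower bounds on $\Phi_h$ for $p\ge1$.

\subsection{Problems with inequalities}

The following two examples leave our class of instances. They show that for
halfspaces the reduction of \cite{CGS16} essentially survives, while for
polyhedra nothing of it remains.

\begin{example}\label{ex-half}
Let $\G(\xi)=\{y\in\X:a(\xi)^\top y\le b(\xi)\}$ with $a(\xi)\ne0$, and let
$\bar r$ denote the radius when integrality is dropped. A real center can be
rounded to $\X$ at a cost of $1/2$. A real point of a halfspace can be rounded to
$\X$ within the halfspace at a cost of $1$. Thus
$\bar r\le r^*\le\bar r+3/2$ for every set of scenarios. By
\cite[Theorem~2]{CGS16}, some set $\cU'$ of at most $n+1$ scenarios has
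$r^*(\cU')\ge r^*(\cU)-3/2$.
\end{example}

\begin{example}\label{ex-polygon}
Let $\X=\Z^2$ and let $h,M\ge1$ be integers. For $j=0,\ldots,h$ put
\[
\G(j)=\{(y_1,0)\in\Z^2:0\le y_1\le(j-1)M\}\ \cup\
\{(y_1,1)\in\Z^2:(j+1)M\le y_1\le hM\}.
\]
This is the set of integer points of its convex hull, so it is described by
linear inequalities. The point $(lM,0)$ has distance at most $1$ from $\G(j)$ for
all $j\ne l$. On the other hand, for any $x$, choose $j$ such that $jM$ is
closest to $x_1$. Then $d(x,\G(j))\ge M/2$. So any $h$ scenarios have radius at
most $1$, while the radius of all scenarios is arbitrarily large.
\end{example}

\section{A lower bound on the number of scenarios}
\label{sec-lower}

We construct hyperplanes whose coefficients are linear in a few large integers.
These integers satisfy no short linear relation, so that small recovery steps
have to treat them as independent symbols. They do satisfy a nonlinear relation,
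which makes a certain matrix unimodular and thereby provides integer centers.

For an integer $M\ge2$ let
\begin{equation}\label{eq-t}
t_0=1,\qquad t_i=M^i\quad(1\le i\le n-1),\qquad t_n=1+t_1\prod_{i=1}^{n-1}t_i .
\end{equation}

\begin{lemma}\label{lem-relation}
If $z_0,\ldots,z_n$ are integers with $|z_i|<M/2$ and $\sum_iz_it_i=0$, then all
$z_i$ are zero.
\end{lemma}

\begin{proof}
We have $t_n=1+M^e$ with $e=1+n(n-1)/2\ge n$. The relation reads
\[ (z_0+z_n)+z_1M+\dots+z_{n-1}M^{n-1}+z_nM^e=0 . \]
The first nonzero coefficient would be a multiple of $M$, but all coefficients
are smaller than $M$ in absolute value.
\end{proof}

\subsection{Five lines in the plane}

We begin with $n=p=2$, where all numbers can be given explicitly.

\begin{example}\label{ex-five}
Let $\X=\Z^2$. For $j=-2,\ldots,2$, scenario $j$ is the equation
\[ (j-M)\,y_1+(1+M^2-jM)\,y_2=\beta_j,\qquad \beta_j=(j^2-1)(j^2-4). \]
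Any four scenarios have radius at most $6$, and all five have radius at least
$(M-32)/24$.

The left-hand side is $(1,j)\,Ty$ for the unimodular matrix
$T=\left(\begin{smallmatrix}-t_1&t_2\\1&-t_1\end{smallmatrix}\right)$.
If scenario $0$ is omitted, take $x=0$. If scenario $l\ne0$ is omitted, the cubic
\[ f_0+f_1j+f_2j^2+f_3j^3=-l\prod_{i\in\{\pm1,\pm2\}\setminus\{l\}}(j-i) \]
equals $\beta_j$ in the other four scenarios. Define $x\in\Z^2$ by
$Tx=(f_0+f_1t_1+f_2t_2,\ f_3t_2)^\top$. Substituting shows that
\[ x+(f_1+f_2j+f_3j^2,\ -f_2-f_3j)^\top\in\G(j)\qquad\mbox{for } j\ne l, \]
and each of these corrections has norm at most $6$.

Now suppose that $x-v^j\in\G(j)$ and $\|v^j\|\le s<(M-32)/24$ for all five $j$.
Then $(1,j)Tx=(t_0,t_1,t_2)\,g^j$ for the integer vectors
\[ g^j=(\beta_j+jv^j_1,\ -v^j_1-jv^j_2,\ v^j_2)^\top,\qquad \|g^j\|\le4+3s. \]
As $(1,j)Tx$ is affine in $j$, Lemma~\ref{lem-relation} gives
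$g^{j-1}-2g^j+g^{j+1}=0$ for $j=-1,0,1$. So $g^j$ is affine in $j$, and
$\beta_j=(1,j,j^2)\,g^j$ agrees with a polynomial of degree at most three. This
is impossible, since four of the $\beta_j$ vanish and the fifth does not.
\end{example}

\subsection{The general construction}

Let $e_1,\ldots,e_n$ be the unit vectors of $\R^n$. For $w=(w_0,\ldots,w_p)$ let
$T(w)$ be the $n\times p$ matrix whose $i$th column is
\[
w_0e_{i+1}-w_ie_i\quad\mbox{if } i\le n-1,\qquad\qquad
w_ne_1-w_1e_n\quad\mbox{if } i=n .
\]
The second case occurs only for $p=n$. Let $E$ be the $n\times(n-p)$ matrix with
columns $e_1,e_{p+2},\ldots,e_n$ if $p<n$, and the empty matrix if $p=n$. We write
$t=(t_0,\ldots,t_p)^\top$ with the numbers from \eqref{eq-t}.

For $c\in\Z^n$ with positive entries define
$\omega(c)=(\omega_0,\ldots,\omega_p)^\top$ by
\[
\omega_0=1,\qquad \omega_k=\frac{c_{k+1}}{c_k}\quad(1\le k\le\min\{p,n-1\}),
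\qquad \omega_n=\frac{c_2c_n}{c_1^2}\quad(\mbox{if } p=n).
\]
Since $T(w)$ is linear in $w$, for every $v\in\Q^p$ there is a unique
$g(c,v)\in\Q^{p+1}$ with
\[ c^\top T(w)\,v=g(c,v)^\top w\qquad\mbox{for all } w . \]
It is linear in $v$, and it is an integer vector if $v$ is.

\begin{lemma}\label{lem-T}
The following hold.
\begin{enumerate}
\item The square matrix $(T(t)\ \ E)$ is unimodular.
\item The image of the map $v\mapsto g(c,v)$ is
$\{g\in\Q^{p+1}:g^\top\omega(c)=0\}$.
\item The entries of $c\,\omega(c)^\top$ are Laurent monomials in
$c_1,\ldots,c_n$, and exactly $N$ different monomials occur.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Let $\Gamma$ be the lattice generated by the columns. We have
$e_{i+1}-t_ie_i\in\Gamma$ for $i\le\min\{p,n-1\}$. If $p<n$, then $\Gamma$
contains $e_1$, hence $e_2,\ldots,e_{p+1}$, and the remaining unit vectors are
columns of $E$. If $p=n$, then $e_n\equiv t_1\cdots t_{n-1}e_1$ modulo $\Gamma$.
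By \eqref{eq-t}, the last column is therefore congruent to $e_1$. So
$e_1\in\Gamma$, and again $\Gamma=\Z^n$.

\item A vector $w$ is orthogonal to the image if and only if $c^\top T(w)=0$.
These equations are $w_ic_i=w_0c_{i+1}$ for $i\le\min\{p,n-1\}$, together with
$w_nc_1=w_1c_n$ if $p=n$. Their solutions are the multiples of $\omega(c)$.

\item There are $n(p+1)=N+p$ entries $c_i\omega_k$. We have
$c_k\omega_k=c_{k+1}\omega_0$ for $1\le k\le\min\{p,n-1\}$, and
$c_1\omega_n=c_n\omega_1$ if $p=n$. Delete the $p$ entries on the left of these
identities. In lowest terms, a remaining entry $c_i\omega_k$ has denominator $1$
if $k=0$, denominator $c_k$ if $1\le k\le n-1$, and denominator $c_1^2$ if $k=n$.
So the monomial determines $k$, and then also $i$. \qedhere
\end{enumerate}
\end{proof}

Let $\pi_1,\ldots,\pi_n$ be the first $n$ primes, and for $j=0,\ldots,N$ let
$c^j=(\pi_1^j,\ldots,\pi_n^j)^\top$ be the vector of their $j$th powers. Put
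$\delta_0=1$ and $\delta_j=0$ for $j\ge1$.

\begin{lemma}\label{lem-circuit}
The linear system
\begin{equation}\label{eq-system}
(c^j)^\top Z\,\omega(c^j)=\delta_j\qquad\mbox{for all } j=0,\ldots,N
\end{equation}
in the unknown matrix $Z\in\Q^{n\times(p+1)}$ has no solution. It becomes
solvable when any one equation is omitted.
\end{lemma}

\begin{proof}
By unique factorization, the $N$ monomials of Lemma~\ref{lem-T} take different
positive values $\mu_1,\ldots,\mu_N$ at $c^1$. At $c^j$ they take the values
$\mu_1^j,\ldots,\mu_N^j$. Hence
$\sum_j\lambda_j\,c^j\omega(c^j)^\top=0$ if and only if the polynomial
$\sum_{j=0}^N\lambda_ju^j$ is a scalar multiple of $\prod_{i=1}^N(u-\mu_i)$. All
$N+1$ coefficients of this product are nonzero. So any $N$ of the left-hand sides
of \eqref{eq-system} are linearly independent, and all of them satisfy a linear
relation with $\lambda_0\ne0$. The right-hand sides violate this relation.
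\end{proof}

We now translate \eqref{eq-system} into an uncertain problem.

\begin{theorem}\label{theo-lower}
Let $n\ge2$ and $0\le p\le n$. There is a constant $r_0$, depending only on $n$,
with the following property. For every $R$ there is a hyperplane instance over
$\Z^p\times\R^{n-p}$ with integer data and $n+1+p(n-1)$ scenarios such that
$r^*(\cU)>R$, while $r^*(\cU')\le r_0$ for every nonempty proper subset $\cU'$ of
$\cU$.
\end{theorem}

\begin{proof}
For $l=0,\ldots,N$ let $Z^l$ solve \eqref{eq-system} with equation $l$ omitted.
Let $e_0=(1,0,\ldots,0)^\top\in\Q^{p+1}$. For $j\ne l$ the vector
$(Z^l)^\top c^j-\delta_je_0$ is orthogonal to $\omega(c^j)$. By
Lemma~\ref{lem-T} there is $v^{lj}\in\Q^p$ with
\begin{equation}\label{eq-v}
(Z^l)^\top c^j-\delta_je_0=g(c^j,v^{lj}).
\end{equation}
Let $D\ge1$ be a common denominator of all $Z^l$ and $v^{lj}$, and let $r_0\ge1$
be an upper bound on all $\|Dv^{lj}\|$. None of these objects depends on $M$.

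Write $y=(y',y'')$ with $y'\in\Z^p$, and put $Ly=T(t)y'+M^{-1}Ey''$. Scenario
$j\in\{0,\ldots,N\}$ is the equation
\[ (c^j)^\top Ly=D\delta_j . \]
It is nontrivial because $L$ is invertible, and it has integer data after
multiplication by $M$.

\medskip

We first omit a scenario $l$. By Lemma~\ref{lem-T}, $L$ maps
$\Z^p\times(M\Z)^{n-p}$ onto $\Z^n$. So there is $x^l\in\X$ with $Lx^l=DZ^lt$.
For $j\ne l$ the point $y=x^l-(Dv^{lj},0)$ lies in $\X$, and \eqref{eq-v} gives
\[
(c^j)^\top Ly=D\big((Z^l)^\top c^j-g(c^j,v^{lj})\big)^\top t=D\delta_j .
\]
Thus $\G(j)\ne\emptyset$ and $d(x^l,\G(j))\le r_0$.

\medskip

Now let $s\ge1$, and let $x\in\X$ have distance at most $s$ from all $N+1$ sets.
Choose $v^j\in\Z^p$ and $u^j\in\R^{n-p}$ of norm at most $s$ with
$x-(v^j,u^j)\in\G(j)$. The integer vectors $g^j=D\delta_je_0+g(c^j,v^j)$ satisfy
\begin{equation}\label{eq-g}
\|g^j\|=O(s),\qquad (c^j)^\top Lx=(g^j)^\top t+O(s/M),\qquad
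(g^j)^\top\omega(c^j)=D\delta_j .
\end{equation}
The vectors $c^0,\ldots,c^{n-1}$ form a Vandermonde matrix and hence a basis of
$\Q^n$. Fix integers $\gamma>0$ and $\gamma_{ji}$ with
$\gamma c^j=\sum_{i=0}^{n-1}\gamma_{ji}c^i$ for all $j$, and consider the integer
vectors
\[ z^j=\gamma g^j-\sum_{i=0}^{n-1}\gamma_{ji}g^i . \]
By \eqref{eq-g} there is a constant $C$ with $\|z^j\|\le Cs$ and
$|(z^j)^\top t|\le Cs/M$.

Assume that $Cs<M/2$. Then the integer $(z^j)^\top t$ is zero, and
Lemma~\ref{lem-relation} yields $z^j=0$ for all $j$. Define $Z$ by
$Z^\top c^i=g^i$ for $i=0,\ldots,n-1$. Since $z^j=0$, we get $Z^\top c^j=g^j$ for
all $j$. By the last identity in \eqref{eq-g}, the matrix $Z/D$ solves
\eqref{eq-system}, which contradicts Lemma~\ref{lem-circuit}.

Hence $r^*(\cU)\ge M/(2C)$ for all $M>2C$, and it remains to choose $M$ large.
\end{proof}

\section{A matching upper bound}
\label{sec-upper}

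We show that $N+1$ scenarios do bound the radius. The idea is to fix $n$ suitable
scenarios and to record how the recovery solutions in these scenarios differ in
their integer coordinates. This record is a point of $\Z^\rho$, and a Helly-type
argument in $\Z^\rho$ uses $\rho+1$ further scenarios. A similar division into
two steps is used for exact intersections of cosets in
\cite[Theorem~3.1]{DS11}.

\subsection{Common points of lattice cosets}

The first lemma is the lattice form of a known fact on finite abelian groups
\cite[Corollary~2.3]{DS11}. We include a short proof in the style of Radon's
argument.

\begin{lemma}\label{lem-helly}
Let $C_1,\ldots,C_m$ be cosets of sublattices, all contained in one coset of a
lattice of rank $k$ in $\Z^\rho$. If any at most $k+1$ of them have a common
point, then all of them do.
\end{lemma}

\begin{proof}
We use induction on $m$ and may assume $m\ge k+2$. Choose
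$q_i\in\bigcap_{j\ne i}C_j$. These points are affinely dependent, so there are
integers $\lambda_i$ with greatest common divisor $1$ such that
$\sum_i\lambda_i=0$ and $\sum_i\lambda_iq_i=0$. Take integers $\mu_i$ with
$\sum_i\mu_i\lambda_i=1$. For every $j$,
\[ \sum_i\mu_i\lambda_iq_i=\sum_{i\ne j}(\mu_i-\mu_j)\lambda_iq_i . \]
The right-hand side is an integer affine combination of points of $C_j$, and the
left-hand side does not depend on $j$.
\end{proof}

To control the size of a common point we need a counting estimate.

\begin{lemma}\label{lem-index}
Let $\rho\ge1$, let $\Gamma'\subseteq\Gamma\subseteq\Z^\rho$ be lattices of the
same rank, and let $B$ be a closed axis-parallel cube centered at $0$ such that
$\Gamma'\cap B$ generates $\Gamma'$. Then
\[ [\Gamma:\Gamma']\cdot|\Gamma'\cap B|\le(\rho+2)^\rho\,|\Gamma\cap B| . \]
\end{lemma}

\begin{proof}
By subtracting integer multiples of a maximal linearly independent subset of
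$\Gamma'\cap B$, we find a representative of every coset of $\Gamma'$ in $\Gamma$
within $(\rho/2)B$. So the left-hand side is at most
$|\Gamma\cap(1+\rho/2)B|$. The cube $(1+\rho/2)B$ is covered by $(\rho+2)^\rho$
translates of $B/2$. Two points in one translate differ by a vector of $B$, so
each translate contains at most $|\Gamma\cap B|$ points of $\Gamma$.
\end{proof}

\begin{lemma}\label{lem-common}
Let $s\ge1$ and let $e\ge1$ be an integer. For $I\subseteq\cU$ let
$K_I\subseteq\Z^\rho\cap[-s,s]^\rho$ be sets such that $K_J\subseteq K_I$ for
$I\subseteq J$, and $K_I\ne\emptyset$ for $|I|\le\rho+e$. Then there is a point
$\tau\in\Z^\rho$ which, for every $\xi\in\cU$, is an integer affine combination
of points of $K_{\{\xi\}}$ of weight at most
\[ \Lambda=Cs^{2\rho+1}\exp\big(Cs^{\rho/e}\big). \]
The constant $C$ depends only on $\rho$.
\end{lemma}

\begin{proof}
The case $\rho=0$ is trivial. Let $\rho\ge1$ and $B=[-2s,2s]^\rho$. If
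$K_I\ne\emptyset$, let $\Gamma_I$ be the lattice generated by
$K_I-K_I\subseteq B$, and let $C_I=K_I+\Gamma_I$, which is a single coset. The
number $\nu(I)=|\Gamma_I\cap B|$ lies between $1$ and $(5s)^\rho$. Put
\[ Q=(\rho+2)^\rho(5s)^{\rho/e}. \]

Start with $I=\emptyset$. As long as there is a $\xi$ for which
$\Gamma_{I\cup\{\xi\}}$
\begin{itemize}
\item[(a)] has smaller rank than $\Gamma_I$, or
\item[(b)] has the same rank and index greater than $Q$ in $\Gamma_I$,
\end{itemize}
add such a $\xi$ to $I$. No step increases $\nu(I)$. By Lemma~\ref{lem-index}, a
step of type (b) divides $\nu(I)$ by more than $(5s)^{\rho/e}$, so at most $e-1$
such steps occur. A step of type (a) does not increase $|I|+\rank\Gamma_I$. Hence
\begin{equation}\label{eq-inv}
|I|+\rank\Gamma_I\le\rho+e-1
\end{equation}
holds throughout. In particular, all sets $K_{I\cup\{\xi\}}$ are nonempty
whenever they are examined, and the procedure is well defined.

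\medskip

Let $I$ be the final set and $k=\rank\Gamma_I$. If $|J|\le k+1$, then
$K_{I\cup J}\ne\emptyset$ by \eqref{eq-inv}, and this set lies in
$C_{I\cup\{\xi\}}$ for all $\xi\in J$. By Lemma~\ref{lem-helly}, the cosets
$C_{I\cup\{\xi\}}\subseteq C_I$, $\xi\in\cU$, have a common point $\tau$.

Let $\ell$ be the least common multiple of $1,\ldots,\lfloor Q\rfloor$. By
Chebyshev's estimate, $\ell=\exp(O(Q))$. Every $\Gamma_{I\cup\{\xi\}}$ has index
at most $Q$ in $\Gamma_I$ and therefore contains $\ell\,\Gamma_I$. So we may
change $\tau$ by $\ell$ times any integer combination of $k$ independent vectors
of $K_I-K_I$. In this way we bring $\tau$ within distance $k\ell s$ of a point of
$K_I$, and then
\[ \|\tau\|\le(\rho+1)\ell s . \]

\medskip

It remains to bound the weights. Fix $\xi$, write $K=K_{I\cup\{\xi\}}$ and
$\Gamma=\Gamma_{I\cup\{\xi\}}$, and take $q\in K$. If $k=0$, then $\tau=q$.
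Otherwise choose independent vectors $g_1,\ldots,g_k\in K-K$, and $k$ coordinates
in which their determinant is nonzero. Its absolute value lies between $1$ and
$H=\rho!\,(2s)^\rho$. The projection to these coordinates embeds $\Gamma$ in
$\Z^k$, so the lattice $\Gamma^0$ generated by the $g_i$ has index at most $H$ in
$\Gamma$.

The symmetric set $K-K$ generates the finite group $\Gamma/\Gamma^0$. Hence there
is a sum $z$ of at most $H$ elements of $K-K$ such that
$\tau-q-z=\sum_i\eta_ig_i$ with integers $\eta_i$. By Cramer's rule,
\[ |\eta_i|\le H\,\|\tau-q-z\|\le H\big((\rho+2)\ell s+2sH\big). \]
Thus $\tau$ is $q$ plus a sum of $O(s^{2\rho+1}\ell)$ differences of points of
$K\subseteq K_{\{\xi\}}$. This is an integer affine combination of the required
weight.
\end{proof}

\subsection{Reduction to $N+1$ scenarios}

We next choose the $n$ fixed scenarios. For $z\in\R^n$ let
\[
\varphi_\xi(z)=\min\{\|u\|:\ u\in\{0\}^p\times\R^{n-p},\ A(\xi)u=A(\xi)z\},
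\]
with $\min\emptyset=\infty$. This is the cost of compensating a shift $z$ in
scenario $\xi$ with the continuous variables alone. If $x,z\in\X$, $y\in\G(\xi)$
and $u$ is admissible above, then $y+z-u\in\G(\xi)$. Therefore
\begin{equation}\label{eq-shift}
d(x+z,\G(\xi))\le d(x,\G(\xi))+\varphi_\xi(z)\qquad\mbox{for all } x,z\in\X .
\end{equation}
The next lemma rests on the classical maximum-volume argument behind Auerbach's
lemma.

\begin{lemma}\label{lem-base}
There are scenarios $\xi^1,\ldots,\xi^n\in\cU$, not necessarily different, such
that $\varphi_\xi(z)\le n\max_i\varphi_{\xi^i}(z)$ for all $\xi\in\cU$ and
$z\in\R^n$.
\end{lemma}

\begin{proof}
For a positive integer $\lambda$ consider the finite seminorms
\[
\varphi^\lambda_\xi(z)=\min\big\{\|u\|+\lambda\|A(\xi)(z-u)\|:\
u\in\{0\}^p\times\R^{n-p}\big\}\le\varphi_\xi(z).
\]
They increase to $\varphi_\xi(z)$ as $\lambda\to\infty$. Indeed, if the limit is
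finite, the minimizers have an accumulation point $u$, which satisfies
$A(\xi)u=A(\xi)z$ and whose norm is at most the limit.

Write $\varphi^\lambda_\xi(z)=\max\{g^\top z:g\in D_\xi\}$ with compact symmetric
sets $D_\xi$. Among the bases of the span of $\bigcup_\xi D_\xi$ that are
contained in this union, choose one spanning a parallelepiped of largest volume.
By Cramer's rule, every element of the union is a combination of the at most $n$
basis vectors with coefficients in $[-1,1]$. Choosing scenarios $\xi^i$ whose
sets contain the basis vectors, we get
$\varphi^\lambda_\xi\le n\max_i\varphi^\lambda_{\xi^i}$ for all $\xi$. As $\cU$
is finite, the same scenarios work for infinitely many $\lambda$, and we can pass
to the limit.
\end{proof}

\begin{theorem}\label{theo-upper}
Let $n\ge2$ and $0\le p\le n$. There is a constant $C$, depending only on $n$,
such that for all $h\ge N+1$ and $r\ge1$,
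\[ \Phi_h(r)\le C\,r^{2\rho+2}\exp\big(C\,r^{\rho/(h-N)}\big). \]
\end{theorem}

\begin{proof}
Consider an instance in which any at most $h$ scenarios have radius at most $r$.
Take $\xi^1,\ldots,\xi^n$ from Lemma~\ref{lem-base} and let
$Y=\G(\xi^1)\times\dots\times\G(\xi^n)$. For $y=(y^1,\ldots,y^n)\in Y$ define
\[ \spr(y)=\max_i\|y^i-y^1\|,\qquad d_\xi(y)=d(y^1,\G(\xi)), \]
and let $\tau(y)\in\Z^\rho$ consist of the first $p$ coordinates of each of the
$n-1$ vectors $y^i-y^1$, $i\ge2$. The set $Y$ is closed under integer affine
combinations, and $\tau$ commutes with them. For such a combination
$y=\sum_a\lambda_ay_a$ we have
\begin{equation}\label{eq-weight}
\spr(y)\le\sum_a|\lambda_a|\spr(y_a),\qquad
d_\xi(y)\le\sum_a|\lambda_a|\,d_\xi(y_a).
\end{equation}
The second inequality follows by forming the same combination of nearest points
in $\G(\xi)$.

\medskip

Let $s=3r$ and $e=h-N$, and for $I\subseteq\cU$ put
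\[
K_I=\{\tau(y):\ y\in Y,\ \spr(y)\le s,\ d_\xi(y)\le s\mbox{ for all }\xi\in I\}.
\]
If $|I|\le\rho+e=h-n$, there is an $x\in\X$ within distance $s/2$ of $\G(\xi)$
for all $\xi\in I\cup\{\xi^1,\ldots,\xi^n\}$. Its nearest points
$y^i\in\G(\xi^i)$ show that $K_I\ne\emptyset$. So Lemma~\ref{lem-common} applies.
Together with \eqref{eq-weight}, it gives a tuple $y_\xi\in Y$ for every
$\xi\in\cU$ such that
\[ \spr(y_\xi)\le s\Lambda,\qquad d_\xi(y_\xi)\le s\Lambda, \]
and such that $\tau(y_\xi)$ is the same for all $\xi$.

\medskip

Let $y$ be any one of these tuples. We show that $y^1$ is close to all feasible
sets. Given $\xi$, write $\tilde y=y_\xi$ and $z=y^1-\tilde y^1\in\X$. For each
$i$ consider
\[ u^i=z-(y^i-\tilde y^i)=(\tilde y^i-\tilde y^1)-(y^i-y^1). \]
The first expression shows that $A(\xi^i)u^i=A(\xi^i)z$. The second shows that
$\|u^i\|\le2s\Lambda$, and that the first $p$ coordinates of $u^i$ vanish because
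$\tau(y)=\tau(\tilde y)$. Hence $\varphi_{\xi^i}(z)\le2s\Lambda$ for all $i$. By
Lemma~\ref{lem-base} and \eqref{eq-shift},
\[ d(y^1,\G(\xi))\le d_\xi(\tilde y)+\varphi_\xi(z)\le(2n+1)s\Lambda . \]
Since $s^{\rho/e}\le3^\rho r^{\rho/e}$, this is the claimed bound.
\end{proof}

Theorems~\ref{theo-lower} and \ref{theo-upper} together determine the threshold.

\begin{corollary}\label{cor-threshold}
For $n\ge2$ and $0\le p\le n$, the value $\Phi_h(r)$ is finite for all $r\ge1$ if
and only if $h\ge n+1+p(n-1)$. The same holds if only hyperplane instances with
integer data are admitted.
\end{corollary}

\section{Growth of the radius above the threshold}
\label{sec-growth}

The bound of Theorem~\ref{theo-upper} is exponential in a power of $r$. We now
show that this cannot be avoided when $p\ge1$. Let
\[ k=\min\{p,\lfloor n/2\rfloor\},\qquad m=n-k,\qquad\sigma=km . \]
If $p\le n/2$, then $\sigma\ge pn/2$. Otherwise
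$\sigma=\lfloor n^2/4\rfloor\ge n(n-1)/4$. Hence
\begin{equation}\label{eq-sigma}
\rho/4\le\sigma\le\rho,\qquad\mbox{and}\qquad \sigma=\rho\ \mbox{ if } p=1 .
\end{equation}
We will encode congruences for a matrix $Z\in\Z^{m\times k}$ as scenarios. They
are chosen such that any $h$ of them have a small solution, while all of them
together have only very large ones.

\subsection{Congruences with small solutions}

Let $\theta=2^{1/\sigma}$, an algebraic integer of degree $\sigma$. We identify
$Z\in\Z^{m\times k}$ with the element
$\sum_{i,l}Z_{il}\,\theta^{(i-1)k+l-1}$ of the ring $\Z[\theta]$. Multiplication
by $\theta^j$ with $0\le j<\sigma$ permutes the entries and doubles some of them.

Let $\cP(Q)$ be the set of primes $q\le Q$ for which $g^\sigma\equiv2\pmod q$ has
a solution $g=g_q$. By the prime ideal theorem \cite{Lan03}, the ring of integers
of $\Q(\theta)$ has $(1+o(1))Q/\log Q$ prime ideals of norm at most $Q$. All but
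$O(\sqrt Q)$ of them have prime norm $q$, and then $q\in\cP(Q)$. At most $\sigma$
ideals belong to the same $q$. So $|\cP(Q)|\ge Q/(2\sigma\log Q)$ for large $Q$,
and there is a constant $\alpha_1>0$ with
\begin{equation}\label{eq-primes}
\Pi(Q):=\prod_{q\in\cP(Q)}q\ \ge\ |\cP(Q)|!\ \ge\ \exp(\alpha_1Q)
\qquad\mbox{for all large } Q .
\end{equation}

For $q\in\cP(Q)$, sending $\theta$ to $g_q$ defines a ring homomorphism
$\chi_q:\Z[\theta]\to\Z/q\Z$. In matrix notation,
\[ \chi_q(Z)\equiv c_q^\top Z\,w_q\pmod q, \]
where $c_q\in\Z^m$ and $w_q\in\Z^k$ have as entries the residues in
$\{0,\ldots,q-1\}$ of $g_q^{(i-1)k}$ and of $g_q^{l-1}$, respectively. Both
vectors have first entry $1$.

\begin{lemma}\label{lem-residues}
For any at most $h$ primes $q\in\cP(Q)$ and any integers $\beta_q$, there is
$Z\in\Z^{m\times k}$ with $\|Z\|\le\sigma Q^{h/\sigma}$ and
$\chi_q(Z)\equiv\beta_q\pmod q$ for all these primes.
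\end{lemma}

\begin{proof}
By the Chinese remainder theorem, the solutions form a coset of an ideal $J$ of
$\Z[\theta]$ of index at most $Q^h$. More than $Q^h$ integer matrices have all
entries in $[0,Q^{h/\sigma}]$. Two of them are congruent modulo $J$, so $J$
contains some $\gamma\ne0$ with $\|\gamma\|\le Q^{h/\sigma}$. The elements
$\gamma,\gamma\theta,\ldots,\gamma\theta^{\sigma-1}$ of $J$ are linearly
independent over $\Q$ and have norm at most $2Q^{h/\sigma}$. Subtracting integer
multiples of them from any solution gives a solution of norm at most
$\sigma Q^{h/\sigma}$.
\end{proof}

\subsection{Encoding the congruences as hyperplanes}

\begin{theorem}\label{theo-growth}
Let $n\ge2$ and $1\le p\le n$. There is a constant $\alpha>0$, depending only on
$n$, such that for all $h\ge1$ and $r\ge1$,
\[ \Phi_h(r)\ge\alpha\exp\big(\alpha\,r^{\sigma/(h+\sigma)}\big). \]
This holds even if only hyperplane instances with integer data are admitted.
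\end{theorem}

\begin{proof}
Define $Q$ by $r=2\sigma^2Q^{1+h/\sigma}$. Then
$Q\ge r^{\sigma/(h+\sigma)}/(2\sigma^2)$. The two hyperplanes $y_1=0$ and $y_1=2$
show that $\Phi_h(r)\ge1$. By decreasing $\alpha$, we may therefore assume that
$Q$ is large enough for \eqref{eq-primes} to hold and for
$s:=\Pi(Q)^{1/\sigma}/6$ to be at least $1$.

At most $(4s+1)^\sigma<\Pi(Q)$ integer matrices satisfy $\|Z\|\le2s$. So we can
choose $\beta_q\in\{0,\ldots,q-1\}$ for $q\in\cP(Q)$ such that
\begin{equation}\label{eq-beta}
\mbox{no $Z$ with $\|Z\|\le2s$ has $\chi_q(Z)\equiv\beta_q\pmod q$ for all
$q\in\cP(Q)$.}
\end{equation}

Let $e_1,\ldots,e_k$ now be the unit vectors of $\Z^k$, and let $S_q$ be the
$k\times k$ matrix with columns $qe_1$ and $e_l-(w_q)_le_1$ for $l=2,\ldots,k$.
Then $S_q\Z^k=\{u\in\Z^k:w_q^\top u\equiv0\pmod q\}$, and
\[
S_q^{-1}u=(w_q^\top u/q,\ u_2,\ldots,u_k)^\top,\qquad \|S_q^{-1}u\|\le k\|u\| .
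\]
Take an integer $M>3nQs$ and put $t=(M,M^2,\ldots,M^k)^\top$. Split
$y=(y',y'')$ into its first $k$ coordinates, which are integer, and the other $m$
coordinates. The scenarios are the following equations:
\begin{align}
y'_l&=0&&\mbox{for } l=1,\ldots,k,\label{sc-A}\\
y''_i&=t^\top y'&&\mbox{for } i=1,\ldots,m,\label{sc-B}\\
c_q^\top y''&=t^\top(S_qy'+\beta_qe_1)&&\mbox{for } q\in\cP(Q).\label{sc-C}
\end{align}
Each of them has an integer solution, since $c_q$ has first entry $1$.

\medskip

Consider any at most $h$ scenarios. Let $Z$ be given by Lemma~\ref{lem-residues}
for the primes that occur among them, and let $x=(0,Zt)\in\Z^n$. This point
satisfies \eqref{sc-A}. To satisfy the $i$th equation \eqref{sc-B}, change $x'$
to the $i$th row of $Z$. For a prime $q$ that occurs, the vector
$u=Z^\top c_q-\beta_qe_1$ lies in $S_q\Z^k$, and changing $x'$ to $S_q^{-1}u$
satisfies \eqref{sc-C}. Each of these changes costs at most
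\[ k\,(mQ\|Z\|+Q)\le2\sigma^2Q^{1+h/\sigma}=r . \]

\medskip

Now suppose that some $x\in\X$ has distance at most $s$ from all feasible sets.
From \eqref{sc-A} we get $\|x'\|\le s$. Let the $i$th row of $Z$ be the part $y'$
of a nearest solution of the $i$th equation \eqref{sc-B}. Then $Z$ is an integer
matrix with
\[ \|Z\|\le2s\qquad\mbox{and}\qquad\|x''-Zt\|\le s . \]
Fix $q\in\cP(Q)$ and let $y$ be a nearest solution of \eqref{sc-C}. Then
$\|y'\|\le2s$ and $\|y''-Zt\|\le2s$. The integer vector
$z=Z^\top c_q-S_qy'-\beta_qe_1$ satisfies
\[
\|z\|\le2mQs+2kQs+Q<M,\qquad
|t^\top z|=|c_q^\top(Zt-y'')|\le2mQs<M .
\]
As $t^\top z$ is a multiple of $M$, it is zero. The first nonzero entry of $z$
would then be a multiple of $M$, so $z=0$. Multiplying by $w_q^\top$ gives
$\chi_q(Z)\equiv\beta_q\pmod q$. Since $q$ was arbitrary, this contradicts
\eqref{eq-beta}.

Hence $r^*(\cU)\ge s\ge\frac16\exp(\alpha_1Q/\sigma)$, which proves the theorem.
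\end{proof}

The exponents in Theorems~\ref{theo-upper} and \ref{theo-growth} differ only by
an absolute factor once $h$ is at least twice $N$.

\begin{corollary}\label{cor-exponent}
Fix $n\ge2$, $1\le p\le n$ and $h\ge2N$. For all sufficiently large $r$,
\[ \exp\big(r^{\rho/(7h)}\big)\le\Phi_h(r)\le\exp\big(r^{3\rho/h}\big). \]
\end{corollary}

\begin{proof}
We have $\rho/(h-N)\le2\rho/h$. By \eqref{eq-sigma} and $\sigma\le h/2$, we also
have $\sigma/(h+\sigma)\ge\rho/(6h)$.
\end{proof}

The constants in both theorems are independent of $h$. We may therefore let the
number of scenarios grow with $r$.

\begin{corollary}\label{cor-poly}
Fix $n\ge2$, $1\le p\le n$ and $a\ge2\rho+3$. Let $h(r)$ be the smallest $h$ with
$\Phi_h(r)\le r^a$. As $r\to\infty$,
\[
(\sigma-o(1))\frac{\log r}{\log\log r}\ \le\ h(r)\ \le\
(\rho+o(1))\frac{\log r}{\log\log r}.
\]
In particular, $h(r)=(n-1+o(1))\log r/\log\log r$ if $p=1$.
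\end{corollary}

\begin{proof}
If $\Phi_h(r)\le r^a$, Theorem~\ref{theo-growth} gives
$\frac{\sigma}{h+\sigma}\log r\le\log\log r+O_{n,a}(1)$. This is the lower bound.
For the upper bound take $C$ from Theorem~\ref{theo-upper} and
\[ h=N+\left\lceil\frac{\rho\log r}{\log\log r-\log(2C)}\right\rceil . \]
For large $r$ we then have $Cr^{\rho/(h-N)}\le\frac12\log r$, and so
$\Phi_h(r)\le Cr^{2\rho+5/2}\le r^a$.
\end{proof}

\section{Summary and conclusion}
\label{sec-conclusion}

We have determined how far the reduction to $n+1$ scenarios in \cite{CGS16}
extends to linear equations with integer variables. An overview is given in
Table~\ref{tab-summary}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|l|l|p{4.7cm}}
feasible sets & variables & scenarios kept & guarantee for the radius\\
\hline\hline
convex & $p=0$ & $n+1$ & exact \cite[Theorem~2]{CGS16}\\
halfspaces & any $p$ & $n+1$ & additive error $3/2$ (Example~\ref{ex-half})\\
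\hline
hyperplanes & any $p$ & $n+p(n-1)$ & none (Theorem~\ref{theo-lower})\\
linear equations & any $p$ & $n+1+p(n-1)$ & finite bound
(Theorem~\ref{theo-upper})\\
hyperplanes & $p\ge1$ & any fixed number & no polynomial bound
(Theorem~\ref{theo-growth})\\
\hline
polygons & $n=p=2$ & any fixed number & none (Example~\ref{ex-polygon})\\
\hline\hline
\end{tabular}
\caption{Scenario reduction for finite uncertainty sets over
$\X=\Z^p\times\R^{n-p}$, $n\ge2$, with the maximum norm as recovery costs.}
\label{tab-summary}
\end{table}

The lower bounds do not rely on the variables being unbounded. Intersecting $\X$
with a box that contains the finitely many centers and recovery solutions used in
the constructions keeps the small radii small, and it cannot decrease
$r^*(\cU)$. The box depends on the instance. Theorem~\ref{theo-upper}, in
contrast, uses that the feasible sets are closed under integer affine
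combinations, and we do not claim it in the presence of bounds on the variables.

Two quantitative questions remain open. For $p\ge2$, the leading constants
$\sigma$ and $\rho$ in Corollary~\ref{cor-poly} differ by a factor of up to four.
Moreover, we have not tried to minimize $r_0$ in Theorem~\ref{theo-lower}, and we
do not know whether it can be chosen independently of $n$.

\begin{thebibliography}{DLOR15}

\bibitem[AW12]{AW12}
G.~Averkov and R.~Weismantel.
Transversal numbers over subsets of linear spaces.
\emph{Advances in Geometry}, 12:19--28, 2012.

\bibitem[Bel77]{Bel77}
D.~E. Bell.
A theorem concerning the integer lattice.
\emph{Studies in Applied Mathematics}, 56:187--188, 1977.

\bibitem[CGS16]{CGS16}
E.~Carrizosa, M.~Goerigk, and A.~Sch\"obel.
A biobjective approach to robustness based on location planning.
arXiv:1604.01542, 2016.

\bibitem[DLOR15]{DLOR15}
J.~A. De~Loera, R.~N. La~Haye, D.~Oliveros, and E.~Rold\'an-Pensado.
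Helly numbers of algebraic subsets of $\R^d$.
arXiv:1508.02380, 2015.

\bibitem[Doi73]{Doi73}
J.-P. Doignon.
Convexity in cristallographical lattices.
\emph{Journal of Geometry}, 3:71--85, 1973.

\bibitem[DS11]{DS11}
M.~Domokos and E.~Szab\'o.
Helly dimension of algebraic groups.
\emph{Journal of the London Mathematical Society}, 84:19--34, 2011.
arXiv:0911.0404.

\bibitem[GK23]{GK23}
M.~Goerigk and M.~Khosravi.
Optimal scenario reduction for one- and two-stage robust optimization with
discrete uncertainty in the objective.
\emph{European Journal of Operational Research}, 310:529--551, 2023.

\bibitem[GLS08]{GLS08}
J.~Gao, M.~Langberg, and L.~J. Schulman.
Analysis of incomplete data and an intrinsic-dimension Helly theorem.
\emph{Discrete \& Computational Geometry}, 40:537--560, 2008.

\bibitem[HHP23]{HHP23}
T.~Haettel, N.~Hoda, and H.~Petyt.
Coarse injectivity, hierarchical hyperbolicity and semihyperbolicity.
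\emph{Geometry \& Topology}, 27:1587--1633, 2023.

\bibitem[Hof79]{Hof79}
A.~J. Hoffman.
Binding constraints and Helly numbers.
\emph{Annals of the New York Academy of Sciences}, 319:284--288, 1979.

\bibitem[Lan03]{Lan03}
E.~Landau.
Neuer Beweis des Primzahlsatzes und Beweis des Primidealsatzes.
\emph{Mathematische Annalen}, 56:645--670, 1903.

\bibitem[LLMS09]{LLMS09}
C.~Liebchen, M.~L\"ubbecke, R.~M\"ohring, and S.~Stiller.
The concept of recoverable robustness, linear programming recovery, and railway
applications.
In \emph{Robust and Online Large-Scale Optimization}, LNCS 5868, pages 1--27.
Springer, 2009.

\bibitem[Sca77]{Sca77}
H.~E. Scarf.
An observation on the structure of production sets with indivisibilities.
\emph{Proceedings of the National Academy of Sciences}, 74:3637--3641, 1977.

\end{thebibliography}

\end{document}
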